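# Continuous Time Bandits With Sampling Costs Against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous time multi-arm bandit problem (CTMAB) of Vaze and Hanawal, a learner decides when to sample as well as which arm to sample, and pays $1/\Delta t$ for a sample taken $\Delta t$ after the previous one. Their analysis assumes constant means. We let the means be arbitrary functions of time, chosen by an adversary that sees the learner's samples after a reaction time $D\in(0,\infty]$. The sampling cost pushes the learner towards a periodic schedule, and the adversary can hide rewards between periodic samples. We show that the minimax regret with $K$ arms and horizon $T$ is
$$\Theta\Big(\min\Big\{T,\ \frac{T}{D^2}+\sqrt{(K-1)T}+\log T\Big\}\Big).$$
In particular, for a single arm and an oblivious adversary, an arbitrary measurable mean costs $\Theta(\log T)$, the same order as an unknown constant mean. Our algorithms do not need to know $T$, and we prove that knowledge of $D$ cannot be dropped. The main tool is a randomized, nearly periodic schedule whose extra payoff compensates for the error that aliasing causes in its own estimate.

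## 1 Introduction

A basic fact about the discrete-time multi-arm bandit (DMAB) is that its worst-case regret has the same order, $\sqrt{KT}$, whether the rewards are i.i.d. or chosen by an adversary [1, 2]. In that model the learner and the adversary share one clock, and every reward sits in a slot in which the learner acts.

Vaze and Hanawal [18] introduced the CTMAB, in which the learner runs its own clock. It may sample at any real time, and pays more for closely spaced samples. Their oracle samples the best arm periodically, at a frequency proportional to its mean. The learner therefore has something to learn even when there is only one arm.

Their motivating example is a platform that sends jobs to workers of unknown quality. The quality of a worker need not be constant. It may drift or follow a cycle, and a worker who notices when jobs arrive may respond to the schedule. This leads to the question studied here: *can the arm and the sampling frequency still be learned when nothing is assumed about how the means vary?*

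The obstacle is aliasing, which has no counterpart in the DMAB. A mean that oscillates at the sampling frequency can be small whenever the learner looks and large the rest of the time. For this reason every algorithm with deterministic timing has linear regret, even if the means are Lipschitz (Remark 7).

The usual remedy is to sample at random times, but the sampling cost penalizes irregularity. Poisson sampling has infinite expected cost, and perturbing each gap by a constant amount costs $\Omega(T)$. Renewing the phase of a periodic schedule once every $L$ time units costs about $T/L^2$. Between renewals, however, all samples can err in the same direction, and then they are worth a single observation. The resulting regret bound is $T/L^2+L\log T$, which is no better than $T^{1/3}$ for any $L$. We show that the true regret is logarithmic.

**The contributions are as follows.**

1. For a single arm, we give an algorithm with regret $O(T/D^2+\log T)$. The constant is absolute, and no regularity or positive lower bound is required of the mean. The earlier guarantee [18] was $O(\log^2T/\mu)$, for a constant mean $\mu$ and a known horizon. Working without the horizon was left open there.

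2. For $K\ge2$ arms, we give an algorithm with regret $O(T/D^2+\sqrt{KT})$. It also works without the horizon.

3. We prove matching lower bounds for all algorithms. The term $T/D^2$ is the price of keeping the schedule unpredictable. The other two terms follow from standard arguments for constant means. We also show that an algorithm with regret $R_0\ll T/D^2$ on constant means has regret $\Omega(T/(D\sqrt{R_0}))$ against reaction time $D$. Hence no single-arm algorithm is optimal for all $D$ at once.

The results concern expected regret and its order of growth. The constants in the single-arm bound are very large and have not been optimized.

### 1.1 Related Works

**Continuous time bandits:** The model, the cost and the oracle are those of [18]. In [8] and [12], the times between decisions are random and are not set by the learner. Adversarial learning in continuous time is studied in [11, 20]. There, feedback arrives continuously, so there are no sampling times to choose.

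**Adversarial rewards:** Our frequency update is follow-the-leader, which has logarithmic regret for strongly convex losses [9]. We run it with a delay, and delays generally multiply adversarial regret bounds [10]. Our choice of arms uses the Tsallis-entropy potential of [1, 21]. Charging for changes of arm raises adversarial regret to about $T^{2/3}$ [4]. Here the charge falls on irregular timing, and it leaves the order of the regret unchanged against an oblivious adversary.

**Random sampling times:** Randomization is a classical way to avoid aliasing [15] and to observe time averages [19]. Randomly shifted lattices give unbiased estimates of integrals [3], and periodic schedules with a random phase appear in security games [5]. A trade-off between efficiency and predictability is studied in a different model in [17].

**Other tools:** Our phase test is a win-stay, lose-shift rule [14], used with small probability as in [7]. Our trend test runs each scale rarely and reweights it, as in randomized multilevel estimation [13]. It pairs intervals by the Whitney decomposition [16], as the fast multipole method does [6]. To our knowledge, the use of such tests to recover the regret caused by aliasing is new.

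## 2 The Model

There are $K$ arms, and arm $k$ has mean $\mu_k(t)\in[0,1]$ at time $t$. An algorithm $\mathcal A$ chooses sampling times $0=t_0<t_1<t_2<\cdots$ and arms $k_1,k_2,\dots$. Each pair $(t_i,k_i)$ may depend on earlier rewards and on private randomness. The algorithm takes finitely many samples in bounded time, and may stop sampling. Sample $i$ returns the Bernoulli reward $X_i=\mathbf 1\{\xi_i\le\mu_{k_i}(t_i)\}$, where the $\xi_i$ are independent and uniform on $[0,1]$.

An environment has **reaction time** $D$ if each $\mu_k(t)$ is a jointly measurable function of $t$ and of the times, arms and rewards of the samples taken up to time $t-D$. For $D=\infty$, the means are arbitrary measurable functions fixed in advance.

With $\Delta t_i=t_i-t_{i-1}$, the expected payoff is
$$P_{\mathcal A}(T)=\mathbb E\sum_{t_i\le T}\Big(\mu_{k_i}(t_i)-\frac1{\Delta t_i}\Big).$$
A cost of $\lambda/\Delta t_i$ reduces to this one on replacing $T$ and $D$ by $T/\lambda$ and $D/\lambda$.

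As in [18], the oracle samples one arm at equal intervals. We start its schedule at a uniformly random offset, since no algorithm can compete with the best offset (Remark 8). At frequency $r\le 1$ it earns $r\int_0^T\mu_k-r^2T$, up to a bounded end effect. Accordingly, we define
$$P^\star(T)=\max_{k,\ r\ge0}\mathbb E\Big[r\int_0^T\mu_k-r^2T\Big]=\frac{\bar\mu^2T}{4},\qquad \bar\mu=\max_k\frac1T\,\mathbb E\int_0^T\mu_k .$$
For constant means this is the oracle payoff of [18].

The **regret** is $\mathcal R_{\mathcal A}(T)=P^\star(T)-P_{\mathcal A}(T)$. For finite $D$, expectations are taken along the run of $\mathcal A$, as is usual for pseudo-regret. Let $\mathcal R^\star(T,K,D)$ be the infimum over algorithms of the worst regret over environments with reaction time $D$.

**Theorem 1.** *For all $K\ge1$, $T\ge2$ and $D\in(0,\infty]$,*
$$\mathcal R^\star(T,K,D)=\Theta\Big(\min\Big\{T,\ \frac T{D^2}+\sqrt{(K-1)T}+\log T\Big\}\Big).$$
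*The upper bound is attained by an algorithm that knows $K$ and $D$ but not $T$.*

All constants in this paper are absolute. Theorem 1 combines Theorems 2, 3, 5 and 6 below with the fact that not sampling has regret at most $T/4$. The proofs are in the appendices.

## 3 CTMAB with A Single Arm

In this section $K=1$ and $\mu=\mu_1$.

### 3.1 Algorithm SWEEP-1

Both of our algorithms are built from sweeps and blocks.

**Sweeps.** Take an interval $J=(s,s+d]$, a *target* $q\ge1/d$, and initial and final phases $U,U'\in[0,1)$. The *slope* $\rho$ is the unique number in $[q-\frac1{2d},q+\frac1{2d})$ with $U+\rho d-U'\in\mathbb Z$. The *sweep* of $J$ samples at each $t\in J$ at which the phase $U+\rho(t-s)$ is an integer.

The initial phase of a sweep is the final phase of the preceding one, and the very first initial phase is uniform. Each final phase is a fresh uniform variable, drawn when its sweep begins.

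**Blocks.** No samples are taken until a time $\tau_1$. Time is then cut into blocks $B_j=(\tau_j,\tau_{j+1}]$ of length
$$L_j=\min\{\sqrt{\tau_j},\,D/2\}.$$

**Algorithm SWEEP-1.** Let $n=2^{22}$. If $D<2n$, never sample. Otherwise set $\tau_1=n^2$ and $a_0=a_1=0$. The number $a_j$ estimates the average of $\mu$ up to time $\tau_j$. The base frequency in block $j$ uses this estimate one block late:
$$r_j=\max\{a_{j-1}/2,\ n/L_j\}.$$

Within a block, drop the index $j$. The *scales* are the lengths $d=L2^{-i}$, $i\ge0$, with $rd\ge n$. For each scale, $\mathcal J_d=\{J_1,\dots,J_{L/d}\}$ is the partition of $B$ into consecutive intervals of length $d$. We call these intervals *dyadic*. Put
$$\alpha_d=(rd)^{-1/4},\qquad w_d=\alpha_d+4\cdot\mathbf 1\{d=L\},\qquad \pi_d=\alpha_dd^2/\tau .$$

A pair $(J_l,J_m)$ in $\mathcal J_d$ is *linked* if $m-l\ge2$ and the two intervals have adjacent parents in $\mathcal J_{2d}$. This forces $m-l\in\{2,3\}$. The weight $\omega(J_l,J_m)$ is the sum of $w_{|H|}$ over the dyadic intervals $H$ containing both. For a swept interval $J$, let $Y_J$ be the total reward observed in $J$, divided by $r$.

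At the start of the block, draw one of the following modes.

* **Measurement**, with probability $1/2$. Sweep $B$ with target $r$.

* **Phase test at scale $d$**, with probability $\pi_d$ for each $d$. Sweep each $J\in\mathcal J_d$ with target $r$, with the following change.
  * Cut $J$ into $N=\lfloor\rho d\rfloor$ cells, of which the first $N-1$ have length $1/\rho$.
  * Choose at most one *test cell*, each of the first $N-1$ cells having probability $h_d=2w_d/(\alpha_dr^2d^2)$.
  * If the one sample in the test cell returns $0$, replace the phase at the end of that cell by a fresh uniform variable. Continue with slope $\rho$ to the end of $J$.
  * In every case, start the next sweep from the originally drawn $U'$.

* **Trend test at scale $d$**, with probability $\pi_d$ for each $d$. Draw $b$ uniformly from $\{0,1,2,3\}$ and sweep $J_1,J_2,\dots$ in order. The target of $J=J_m$ is $r+e_J$ if $m\equiv b\pmod4$, and $r$ otherwise, where
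$$e_J=\frac8{\alpha_dd^2}\sum_{J':\,(J',J)\text{ linked}}\omega(J',J)\,(Y_{J'}-2rd).$$

* **Plain**, with the remaining probability. Sweep $B$ with target $r$.

Let $M_j$ be the indicator that block $j$ is a measurement, and let $Y_j=Y_{B_j}$. At the end of the block set
$$a_{j+1}=a_j+\frac{2M_j(Y_j-a_jL_j)}{\tau_{j+1}}.\tag{1}$$
Lemma 13 checks that all these probabilities and targets are valid.

**Theorem 2.** *For every $T\ge2$ and every environment with reaction time $D$, the regret of SWEEP-1 is $O(T/D^2+\log T)$.*

The idea of the proof is as follows. The random phases cost about $1/L_j$ in block $j$, and these costs sum to $O(T/D^2+\log T)$. The update (1) loses about $4Q/\tau$ per block, where $Q=\mathbb E(Y_B-2rL)^2$ for a measurement.

For a constant mean and an accurate $r$, the quantity $Q$ has order $L$. In general it can have order $L^2$, for two reasons.

* The mean may oscillate at the sampling frequency, as $(1+\cos2\pi rt)/2$ does. Then $Y_B$ has variance of order $L^2$.
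* The mean may stay away from $2r$ throughout the block.

In both cases, early rewards in the block predict later ones. The phase test profits from the first case by leaving bad phases. The trend test profits from the second by briefly changing speed.

Proposition 16 shows that the tests together earn back $4Q/\tau$ for *every* mean function, up to terms that sum to $O(T/D^2+\log T)$. The algorithm never has to detect whether aliasing is present.

### 3.2 Lower Bound

The next two results hold for every algorithm, even one that knows $T$. They also hold for every $K$, by giving all arms the same mean.

**Theorem 3.** *For $T\ge2$, $\ \mathcal R^\star(T,K,D)=\Omega\big(\min\{T,T/D^2\}+\log T\big)$.*

To obtain the first term, we cut time into windows of length of order $D$. In each window, either the learner pays $\Omega(1/D)$ for irregular sampling, or its samples stay near a lattice. In the second case the adversary has time to move reward away from that lattice.

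**Theorem 4.** *There is a constant $c>0$ with the following property. Let $D\ge1$ and $1\le R_0\le cT/D^2$. Suppose an algorithm has regret at most $R_0$ at horizon $T$ when all means equal $1/2$. Then it has regret at least $cT/(D\sqrt{R_0})$ in some environment with reaction time $D$.*

For example, the optimal single-arm regret for $D=T^{1/3}$ is $\Theta(T^{1/3})$. An algorithm that is optimal for $D=\infty$ has regret $\Omega(T^{2/3}/\sqrt{\log T})$ there.

## 4 CTMAB with Multiple Arms

### 4.1 Upper Bound: Algorithm SWEEP-K

With $K\ge2$ arms, a loss of order $\sqrt T$ is affordable and the two tests are not needed. The difficulty is now to coordinate the arm with the frequency. The oracle compares arms by their integrals over time, so a sample taken at frequency $r$ must have weight $1/r$. This weight is large when $r$ is small. We control it by making the frequency proportional to the potential that selects the arms.

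For $G\in[0,\infty)^K$ and $\beta>0$, define
$$\Psi_\beta(G)=\max_{p}\sum_k\big(p_kG_k+2\beta\sqrt{p_k}\big),\tag{2}$$
where $p$ ranges over probability vectors.

**Algorithm SWEEP-K.** If $D<2$, never sample. Otherwise set $\tau_1=64K$, $\beta_j=8\sqrt{\tau_j}$, $G=0$ and $a_0=a_1=2$. In block $j$:

1. Sweep $B_j$ with target $r_j=\max\{a_{j-1}/2,\ 1/L_j\}$.
2. At each sampling time, draw the arm $k$ from the maximizer $p$ in (2), using $\beta_j$ and the current $G$. On observing the reward $X$, add $X/(r_jp_k)$ to $G_k$.
3. At the end of the block, set $a_{j+1}=\Psi_{\beta_{j+1}}(G)/\tau_{j+1}$.

**Theorem 5.** *For every $T\ge2$ and every environment with reaction time $D$, the regret of SWEEP-K is $O(T/D^2+\sqrt{KT})$.*

### 4.2 Lower Bound

The remaining term of Theorem 1 is inherited from the DMAB.

**Theorem 6.** *For $K\ge2$ and $T\ge2$, $\ \mathcal R^\star(T,K,D)=\Omega(\min\{T,\sqrt{KT}\})$.*

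## 5 Conclusions

We have determined the minimax regret of the CTMAB with arbitrary means, up to constants, jointly in the horizon, the number of arms and the adversary's reaction time. Variation over time does not change the order of the regret. Reaction to the schedule adds $T/D^2$. This term is absorbed once $D\ge\sqrt{T/\log T}$ for one arm, and once $D\ge(T/K)^{1/4}$ for several arms. We have not treated other sampling costs, high-probability bounds, or gap-dependent bounds for varying means.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

[3] R. Cranley and T. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*, 13(6), 1976.

[4] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

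[5] M. van Dijk, A. Juels, A. Oprea and R. Rivest. FlipIt: the game of "stealthy takeover". *J. Cryptology*, 26(4), 2013.

[6] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73(2), 1987.

[7] S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[8] A. György, L. Kocsis, I. Szabó and Cs. Szepesvári. Continuous time associative bandit problems. *IJCAI*, 2007.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[10] P. Joulani, A. György and Cs. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[11] J. Kwon and P. Mertikopoulos. A continuous-time approach to online optimization. arXiv:1401.6956, 2014.

[12] K. Noba, J. L. Pérez, K. Yamazaki and Q. Zhang. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661, 2026.

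[13] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63(5), 2015.

[14] H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.*, 58, 1952.

[15] H. Shapiro and R. Silverman. Alias-free sampling of random noise. *J. SIAM*, 8(2), 1960.

[16] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] J. Tsitsiklis and K. Xu. Delay-predictability trade-offs in reaching a secret goal. *Oper. Res.*, 66(2), 2018.

[18] R. Vaze and M. Hanawal. Continuous time bandits with sampling costs. arXiv:2107.05289, 2021.

[19] R. Wolff. Poisson arrivals see time averages. *Oper. Res.*, 30(2), 1982.

[20] L. Ying. A note on continuous-time online learning. arXiv:2405.10399, 2024.

[21] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

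## A Remarks on the system model

**Remark 7 (timing must be random).** Suppose the sampling times are a deterministic function of the observed rewards. Let $S$ be the set of sampling times in $[0,T]$ when all rewards are zero. Give every arm the 1-Lipschitz mean $\min\{1,\operatorname{dist}(t,S)\}$. The algorithm then samples on $S$ and earns nothing. If $|S|\le T/2$, then $\bar\mu\ge1/2$ and $P^\star(T)\ge T/16$. Otherwise the sampling cost is at least $|S|^2/T\ge T/4$.

**Remark 8 (the oracle's offset).** Let $\mu$ be the indicator of $u+2\mathbb Z$, with $u$ uniform on $[0,2]$. Every algorithm almost surely observes only zeros, while the periodic schedule aligned with $u$ earns $T/4-O(1)$.

**Remark 9 (lower bounds in [18]).** The single-arm bound $\Omega(1/\mu)$ of [18] is stated for a restricted class of algorithms. That paper also states a bound $\Omega(K\mu[1]/\Delta^2)$ for all algorithms, where $\mu[1]$ is the best mean and $\Delta$ is a small gap. This second bound cannot hold as stated. For $K=2$, $\mu[1]=1/2$ and $T=\Delta^{-3}$, Theorem 5 gives regret $O(\Delta^{-3/2})$. We use neither bound.

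## B Preliminaries

**Lemma 10.** *Consider a sweep of an interval $J$ of length $d$, with a fixed target $q$ and independent uniform phases $U,U'$. It takes at most $qd+3/2$ samples. Its slope $\rho$ has mean $q$ and variance $1/(12d^2)$. Given $\rho$, each of $U$ and $U'$ is uniform. For every fixed bounded measurable $\varphi$,*
$$\mathbb E\Big[\sum_{t_i\in J}\varphi(t_i)\ \Big|\ \rho\Big]=\rho\int_J\varphi .$$
*In particular,*
$$\mathbb E\Big[\sum_{t_i\in J}\varphi(t_i)-\rho^2d\Big]=q\int_J\varphi-q^2d-\frac1{12d}.\tag{3}$$

**Proof.** There are at most $\rho d+1$ samples. The slope is a function of $U'-U \bmod 1$. This variable is uniform, and is independent of $U$ and, separately, of $U'$. So $\rho$ is uniform on its range. Finally,
$$\int_0^1\sum_{m\in\mathbb Z}(\varphi\mathbf 1_J)\big(s+(m-u)/\rho\big)\,du=\rho\int_J\varphi.\qquad\Box$$

**Sampling cost.** Let $\rho(t)$ be the slope in force at time $t$. On $(0,\tau_1]$, let the phase rise linearly from $0$ to the first initial phase. This period contributes at most $1$ to $\int\rho^2$.

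If the phase, taken modulo 1, does not jump between $t_{i-1}$ and $t_i$, then $\rho$ integrates to $1$ over this gap. The Cauchy–Schwarz inequality gives
$$\frac1{\Delta t_i}\le\int_{t_{i-1}}^{t_i}\rho(t)^2\,dt.\tag{4}$$

**Blocks.** We have $1\le L_j\le\sqrt{\tau_j}$. Hence $\tau_{j+1}\le2\tau_j$ and $L_j/\tau_j\le1/L_j$. Also $1/L_j\le L_j/\tau_j+4L_j/D^2$. Comparing with integrals, the sums over the blocks ending by time $T$ satisfy
$$\sum_j\frac{L_j}{\tau_j}\le2\log T,\qquad\sum_j\frac{L_j}{\sqrt{\tau_j}}\le3\sqrt T,\qquad\sum_j\frac1{L_j}\le2\log T+\frac{4T}{D^2}.\tag{5}$$

For $j\ge2$, let $\mathcal G_j$ be generated by everything drawn or observed before block $j-1$ makes its first draw. Let $\mathcal G_1$ be trivial, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$.

Since $L_{j-1}+L_j\le D$, the means on $B_j$ are $\mathcal G_j$-measurable. So are $a_{j-1}$ and $r_j$. The phase at $\tau_j$ is drawn after $\mathcal G_j$. Thus, **given $\mathcal G_j$ and the mode, the means on $B_j$ are fixed, and all the initial and final phases in $B_j$ form an i.i.d. uniform sequence.**

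**Lemma 11.** *It suffices to prove Theorems 2 and 5 when the algorithm does sample and $T=\tau_{\ell+1}$ for some $\ell\ge1$.*

**Proof.** If $D$ is below the algorithm's threshold or $T\le\tau_1$, the regret is at most $T/4$, which is within the claimed bounds.

Otherwise, let $\tau\le2T$ be the first block end with $\tau\ge T$. Change all means after time $T$ to the constant $\bar\mu$ defined at horizon $T$. Between horizons $T$ and $\tau$, the oracle payoff grows by $\bar\mu^2(\tau-T)/4$. The algorithm's payoff grows by at most $1+\bar\mu^2(\tau-T)/4$, because $\bar\mu-1/x\le\bar\mu^2x/4$ for all $x>0$. So the regret at $T$ exceeds the regret at $\tau$ in the changed environment by at most $1$. $\Box$

The next lemma is the follow-the-leader bound with a delay of one block.

**Lemma 12.** *Let $T=\tau_{\ell+1}$, and let $a_0=a_1$ be constant. Define*
$$A_j=\tau_{j+1}a_{j+1}-\tau_ja_j,\qquad g_j=A_j-a_jL_j .$$
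*If $\mathbb E[Ta_{\ell+1}]\ge\bar\mu T-\tau_1$, then*
$$P^\star(T)\le\frac{\tau_1}2+\frac{\tau_1a_1^2}4+\mathbb E\sum_{j=1}^{\ell}\Big(\frac{a_{j-1}A_j}2-\frac{a_{j-1}^2L_j}4+\frac{g_j^2}{\tau_j}\Big).$$

**Proof.** We have $a_{j+1}-a_j=g_j/\tau_{j+1}$. With $g_0=0$, expanding the squares gives
$$\frac{\tau_{j+1}a_{j+1}^2-\tau_ja_j^2}4=\frac{a_{j-1}A_j}2-\frac{a_{j-1}^2L_j}4+\frac{g_{j-1}g_j}{2\tau_j}+\frac{g_{j-1}^2L_j}{4\tau_j^2}+\frac{g_j^2}{4\tau_{j+1}}.$$
The last three terms total at most $(g_{j-1}^2+g_j^2)/(2\tau_j)$. Sum over $j$ and take expectations. By Jensen's inequality,
$$\mathbb E\,\frac{Ta_{\ell+1}^2}4\ge\frac{(\bar\mu T-\tau_1)_+^2}{4T}\ge P^\star(T)-\frac{\tau_1}2.\qquad\Box$$

## C Proof of Theorem 2

### C.1 The algorithm is well defined

**Lemma 13.** *In every block the following hold.*

*(a) $a_j\in[0,2]$, $\ |a_j-a_{j-1}|\le4/\sqrt{\tau_j}$, $\ n/L_j\le r_j\le1$, and $r_{j+1}\le2r_j$.*

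*(b) $\sum_d\pi_d\le\sum_d\alpha_d\le1/4$, and every weight satisfies $\omega\le\sum_dw_d\le5$.*

*(c) $|e_J|\le r/4$, every slope lies in $[r/2,2r]$, and $Nh_d\le4w_d/(\alpha_drd)\le1$.*

**Proof.** (a) By Lemma 10, a sweep of a dyadic interval $J$ with target $r$ has $0\le Y_J\le|J|+3/(2r)\le2|J|$. So (1) either leaves $a_j$ unchanged or moves it towards a point of $[0,2]$, by the fraction $2L_j/\tau_{j+1}\le2/\sqrt{\tau_{j+1}}$ of the distance. This gives the first two claims. The third uses $L_j\ge n$. For the fourth, $r_{j+1}\le r_j+2/\sqrt{\tau_j}$ and $r_j\ge n/\sqrt{\tau_j}$.

(b) We have $d^2\le\tau$, and $\sum_d\alpha_d\le n^{-1/4}/(1-2^{-1/4})<1/4$.

(c) If $J_m$ has a perturbed target, then $J_{m-2}$ and $J_{m-3}$ have target $r$. Thus $|Y_{J'}-2rd|\le2d$ in the definition of $e_J$, and
$$|e_J|\le\frac{160}{\alpha_dd}=160\,r\,(rd)^{-3/4}\le\frac r4 .$$
The bound on the slopes follows. Finally, $Nh_d\le2rd\,h_d=4w_d/(\alpha_drd)\le20n^{-3/4}$. $\Box$

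### C.2 The payoff of one block

A phase test that replaces the phase creates two jumps, one at the end of the test cell and one at the end of $J$. The phase advances by at least $1$ between any two jumps, so each gap contains at most one jump.

At a jump in block $j$, let $u$ be the advance of the phase since the last sample, and let $u'$ be its advance until the next sample. By Lemma 13, the slopes on both sides are at most $4r_j$. The gap containing the jump therefore costs at most $4r_j/(u+u')$. Call this amount the *charge* of the jump, and define
$$\Pi_j=\sum_{t_i\in B_j}\mu(t_i)-\int_{B_j}\rho^2-(\text{charges of the jumps created in block }j).$$
By (4),
$$P_{\mathcal A}(T)\ge\sum_{j\le\ell}\mathbb E\,\Pi_j-1.\tag{6}$$

For the rest of this subsection, fix a block, condition on $\mathcal G_j$, and drop the index $j$. For a dyadic interval $J$, put
$$I(J)=\int_J\mu,\qquad z(J)=I(J)-2r|J|.$$
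Under an unmodified sweep of $J$ with target $r$, the variable $Y_J$ has mean $I(J)$. Let $v(J)$ be its variance under that sweep, and let
$$Q(J)=z(J)^2+v(J)=\mathbb E\,(Y_J-2r|J|)^2 .$$
Write $F=rI(B)-r^2L$. By (3), the measurement and plain modes have $\mathbb E\,\Pi=F-1/(12L)$.

**Lemma 14.** *In the phase test at scale $d$,*
$$\mathbb E\,\Pi\ge F-\frac L{12d^2}+\frac{w_d}{\alpha_dd^2}\Big(\sum_{J\in\mathcal J_d}v(J)-\frac{3I(B)}r-48L\Big).$$

**Proof.** Unmodified sweeps would give $F-L/(12d^2)$. Fix $J\in\mathcal J_d$ and let $\kappa=w_d/(\alpha_dd^2)$, so that $h_d=2\kappa/r^2$. We compute the effect of the test in $J$. Condition on the slope $\rho$, which fixes the cells.

*Reward.* Let $Z_m$ be the reward that the unmodified sweep would collect in cell $m$, and let $Z=\sum_mZ_m$. Given the initial phase, the $Z_m$ are independent. Let $S_m$ be the sum of $\mu$ over the unmodified sampling times in $J$ after cell $m$. Let $S'_m$ be the corresponding sum when the phase is replaced at the end of cell $m$.

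The variable $S'_m$ is independent of $Z_m$, and it has the same mean as $S_m$. So if $m$ is the test cell, the expected change in reward is
$$\mathbb E\big[(1-Z_m)(S_m'-S_m)\mid\rho\big]=\operatorname{Cov}(Z_m,S_m\mid\rho)=\operatorname{Cov}\Big(Z_m,\sum_{l>m}Z_l\ \Big|\ \rho\Big).$$
Every cell holds at most two samples, so $\operatorname{Var}(Z_m\mid\rho)\le2\,\mathbb E[Z_m\mid\rho]$. Summing over the possible test cells, the expected change is
$$\frac{h_d}2\Big(\operatorname{Var}(Z\mid\rho)-\sum_m\operatorname{Var}(Z_m\mid\rho)\Big)\ge\frac{h_d}2\big(\operatorname{Var}(Z\mid\rho)-2\rho I(J)\big).$$
By Lemma 10, and since $I(J)\le d$ and $rd\ge1$,
$$\mathbb E\operatorname{Var}(Z\mid\rho)=r^2v(J)-\frac{I(J)^2}{12d^2}\ge r^2v(J)-rI(J).$$
Averaging over $\rho$, the test adds at least $\kappa\,(v(J)-3I(J)/r)$ to the expected reward.

*Charges.* Charge both potential jumps whenever there is a test cell, whatever reward it returns. Let $U''$ be the replacement phase.

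* At the first jump, $(u,u')=(U,1-U'')$.
* At the second jump, $u$ is a translate of $U''$ modulo 1, and $u'=1-U'$.

In both cases, $u$ and $u'$ are independent and uniform given $\rho$ and the test cell. Hence $\mathbb E[1/(u+u')]=2\log2<3/2$. A test cell exists with probability at most $4\kappa d/r$. The expected charges are therefore at most
$$\frac{4\kappa d}r\cdot2\cdot4r\cdot\frac32=48\kappa d .$$
Summing over $J$ completes the proof. $\Box$

**Lemma 15.** *In the trend test at scale $d$,*
$$\mathbb E\,\Pi\ge F-\frac L{12d^2}+\frac1{\alpha_dd^2}\Big(2\sum_{(J',J)\text{ linked in }\mathcal J_d}\omega(J',J)z(J')z(J)-\alpha_d\sum_{J\in\mathcal J_d}Q(J)\Big).$$

**Proof.** There are no jumps in this mode. Fix $J=J_m$ and condition on $b\equiv m \pmod 4$, which has probability $1/4$.

The value $e_J$ is known at the end of $J_{m-2}$, before either phase of $J_m$ is drawn. So (3) applies given $e_J$. It shows that the perturbation changes the expected payoff of $J$ by
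$$z(J)\,\mathbb E e_J-d\,\mathbb E e_J^2 .$$
At most two intervals $J'$ enter $e_J$, and they are swept with target $r$. Therefore
$$\mathbb E e_J=\frac8{\alpha_dd^2}\sum_{J'}\omega(J',J)z(J'),\qquad\mathbb E e_J^2\le\frac{64\cdot25\cdot2}{\alpha_d^2d^4}\sum_{J'}Q(J').$$

Multiply by $1/4$ and sum over $J$. The first-order terms give the sum over linked pairs in the statement. Each $J'$ is linked to at most two later intervals, so the second-order terms total at most
$$\frac{1600}{\alpha_d^2d^3}\sum_{J'\in\mathcal J_d}Q(J').$$
Since $r\le1$, we have $\alpha_d^2d\ge\sqrt{rd}\ge2048$. The last coefficient is thus at most $1/d^2$. $\Box$

**Proposition 16.** *Averaged over the modes,*
$$\mathbb E\,\Pi\ge F+\frac{4Q(B)}\tau-O\Big(\frac1L+\frac{I(B)}{r\tau}\Big).$$

**Proof.** Let $d_0<2n/r$ be the finest scale, and let $H$ be a dyadic interval. Take two points of $H$ whose finest intervals are neither equal nor adjacent. There is exactly one scale at which their intervals are linked, namely the coarsest scale at which those intervals are neither equal nor adjacent.

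Expand $z(H)^2$ as a double integral of $\mu-2r$ over $H\times H$. Bounding the equal and adjacent pairs by $2xy\le x^2+y^2$ gives
$$z(H)^2\le2\sum_{\substack{(J',J)\text{ linked}\\J',J\subset H}}z(J')z(J)+3\sum_{J\in\mathcal J_{d_0},\,J\subset H}z(J)^2 .$$
By the Cauchy–Schwarz inequality and $(\mu-2r)^2\le\mu+4r^2$,
$$\sum_{J\in\mathcal J_{d_0}}z(J)^2\le\frac{2n}r\big(I(B)+4r^2L\big).$$
Multiplying the bound on $z(H)^2$ by $w_{|H|}$ and summing over $H$, we obtain
$$2\sum_{(J',J)\text{ linked}}\omega(J',J)z(J')z(J)\ge\sum_Hw_{|H|}z(H)^2-\frac{30n}r\big(I(B)+4r^2L\big).\tag{7}$$

Now average over the modes, weighting Lemmas 14 and 15 by $\pi_d=\alpha_dd^2/\tau$. The terms $L/(12d^2)$ contribute $O(L/\tau)$ in total. Using (7),
$$\mathbb E\,\Pi\ge F+\frac1\tau\sum_H\Big(w_{|H|}\big(v(H)+z(H)^2\big)-\alpha_{|H|}Q(H)\Big)-O\Big(\frac1L+\frac L\tau+\frac{I(B)}{r\tau}\Big).$$
The sum equals $\sum_H(w_{|H|}-\alpha_{|H|})Q(H)=4Q(B)$. Finally, $L/\tau\le1/L$. $\Box$

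### C.3 Summing over blocks

Write $I_j=I(B_j)$. The next lemma is the reason that small means cause no loss.

**Lemma 17.** $\ \sum_{j\le\ell}\mathbb E\big[I_j/(r_j\tau_j)\big]=O(\log T)$.

**Proof.** Let $V_j=\tau_ja_j+\sqrt{\tau_j}$ and $y_j=2M_jY_j/V_j\in[0,4]$. By Lemma 13,
$$V_j/\tau_j\le a_{j-1}+5/\sqrt{\tau_j}\le3r_j .$$
Since $\mathbb E_j[2M_jY_j]=I_j$, it follows that $\mathbb E[I_j/(r_j\tau_j)]\le3\,\mathbb Ey_j$.

By (1),
$$V_{j+1}\ge V_j+2M_jY_j-a_jL_j\ge V_j(1+y_j)(1-L_j/\tau_j).$$
Use $\log(1+y)\ge y/3$ on $[0,4]$ and $\log(1-x)\ge-2x$ on $[0,1/2]$. This gives
$$\sum_jy_j\le3\log\frac{V_{\ell+1}}{V_1}+6\sum_j\frac{L_j}{\tau_j}.$$
The right side is $O(\log T)$ by (5), since $V_1\ge1$ and $V_{\ell+1}\le3T$. $\Box$

We now apply Lemma 12. By (1),
$$g_j=2M_j(Y_j-a_jL_j),\qquad A_j=2M_jY_j+(1-2M_j)a_jL_j .$$
Given $\mathcal G_j$, the fair coin $M_j$ is independent of $a_j$, so $\mathbb E_jA_j=I_j$. Hence $\mathbb E[Ta_{\ell+1}]=\sum_j\mathbb EI_j\ge\bar\mu T-\tau_1$, as the lemma requires.

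By the definition of $r_j$,
$$\mathbb E_j\Big[\frac{a_{j-1}A_j}2-\frac{a_{j-1}^2L_j}4\Big]\le r_jI_j-r_j^2L_j+\frac{n^2}{L_j}=F_j+\frac{n^2}{L_j}.$$
Lemma 13 gives $|a_j-2r_j|L_j\le2n+4\le3n$. Thus $g_j^2\le8M_j\big((Y_j-2r_jL_j)^2+9n^2\big)$, and
$$\mathbb E_jg_j^2\le4Q(B_j)+36n^2 .$$
Lemma 12 now yields
$$P^\star(T)\le\sum_j\mathbb E\Big[F_j+\frac{4Q(B_j)}{\tau_j}\Big]+O\Big(1+\sum_j\frac1{L_j}\Big).$$
By Proposition 16, Lemma 17, (5) and (6), the right side is at most $P_{\mathcal A}(T)+O(T/D^2+\log T)$. This proves Theorem 2. $\Box$

## D Proofs of Theorems 3 and 4

Fix any algorithm. Let $\sigma(t)=1/\Delta t_i$ on $(t_{i-1},t_i]$ for $t_i\le T$, and let $\sigma(t)=0$ after the last such sample. The value $\sigma(t)$ is determined by the private randomness and the rewards observed before $t$.

We have $\int_0^{t_i}\sigma=i$. So the number of samples in an interval $(s,t]$ differs from $\int_s^t\sigma$ by less than $1$. For every constant $\theta$, expanding the square shows that
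$$\frac{\theta^2T}4-\sum_{t_i\le T}\Big(\theta-\frac1{\Delta t_i}\Big)=\int_0^T\Big(\sigma(t)-\frac\theta2\Big)^2dt.\tag{8}$$

### D.1 The logarithmic term in Theorem 3

Let all means equal a constant $\theta$, drawn uniformly from $[0,1]$, and let $R$ be the average regret. Let $N(t)$ be the number of samples before time $t$. If $N(t)>t$, the integral in (8) is at least $t/4$. Hence $\mathbb P(N(t)>t)\le4R/t$.

Given the private randomness and the rewards before $t$, the posterior of $\theta$ is a Beta law. If its mean is $m_t$, its variance is $m_t(1-m_t)/(N(t)+3)$. By Jensen's inequality, $\mathbb E[m_t(1-m_t)]\ge\mathbb E[\theta(1-\theta)]=1/6$. For $t\ge12R$, it follows that
$$\mathbb E\Big(\sigma(t)-\frac\theta2\Big)^2\ge\frac{\frac16-\frac14\mathbb P(N(t)>t)}{4(t+3)}\ge\frac1{48(t+3)}.$$
So either $R\ge\sqrt T/12$, or integration over $[\sqrt T,T]$ gives $R\ge\frac1{48}\log\frac{T+3}{\sqrt T+3}$. In both cases $R=\Omega(\log T)$ for $T\ge2$.

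### D.2 The reaction term in Theorem 3

Let $D<\infty$, and let $W$ be the least multiple of $4$ with $W\ge\max\{D,12\}$. Then $W\le16\max\{D,1\}$. If $T<3W$, then $\min\{T,T/D^2\}\le48$, and Section D.1 suffices.

Otherwise, take $\lfloor T/(3W)\rfloor\ge T/(6W)$ consecutive windows of length $3W$. For a window $w$, put
$$\mathcal E_w=\int_w(\sigma-1/4)^2 .$$
Call $w$ *regular* if $\mathcal E_w\le1/(100W)$. In a regular window, the Cauchy–Schwarz inequality gives $|\int_s^t\sigma-(t-s)/4|<1/4$ for all $s<t$ in the window. This has two consequences.

* Each third of the window holds between $W/8$ and $W/2$ samples.
* The difference between any two sampling times in the window is within distance $1$ of $4\mathbb Z$.

Let $s_w$ be the first sampling time in the first third of $w$, or the start of $w$ if there is none. Call a point of the last third *near* if it is within distance $1$ of $s_w+4\mathbb Z$, and *far* otherwise. The near and far points each have measure $W/2$. An environment with reaction time $D$ can tell them apart, since $W\ge D$. A regular window has no far samples.

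Let $\delta=1/(100W)$. To *attack* $w$ is to set the mean to $1/2-\delta$ at its near points and to $1/2+\delta$ at its far points. All other means are $1/2$. Whichever windows are attacked, $\bar\mu=1/2$. By (8), the regret is at least $\sum_w\mathbb E\,\Gamma_w$, where
$$\Gamma_w=\mathcal E_w-\sum_{t_i\in w}\big(\mu(t_i)-1/2\big).$$
The law of $\Gamma_w$ does not depend on later windows. We can therefore decide which windows to attack one after another. Given the earlier decisions, let $q$ be the probability that $w$ is regular when it is not attacked.

*Case $q\le0.99$.* Do not attack. Then $\mathbb E\,\Gamma_w=\mathbb E\,\mathcal E_w\ge10^{-4}/W$.

*Case $q>0.99$.* Attack. Couple the runs with and without this attack by using the same private randomness and the same $\xi_i$. With probability at least $1-\delta W=0.99$, none of the next $W/2$ variables $\xi_i$ from the start of the last third is within $\delta$ of $1/2$. If, in addition, the unattacked run is regular, the two runs agree throughout $w$. So the attacked window is regular with probability at least $0.98$.

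When the window is regular, $\Gamma_w\ge\delta W/8$. In every case the last third holds at most $1+W/4+\sqrt{W\mathcal E_w}$ samples, so
$$\Gamma_w\ge-\delta(1+W/4)-\delta^2W/4\ge-\delta W/2 .$$
Hence $\mathbb E\,\Gamma_w\ge\delta W(0.98/8-0.02/2)\ge10^{-3}$.

Each window contributes at least $10^{-4}/W$, so the regret is at least $10^{-4}T/(6W^2)$. Together with Section D.1, this proves Theorem 3. $\Box$

### D.3 Proof of Theorem 4

Use the windows of Section D.2. For small $c$, the hypothesis implies $T\ge3W$. Let $\mathbb P_0$ be the law of the run when all means equal $1/2$. Let $\mathbb P_1$ be its law when the mean is $1/2+\delta$ at all far points and $1/2$ elsewhere, where now
$$\delta=10^{-4}/(W\sqrt{R_0}).$$

Let $N_{\rm far}$ be the total number of far samples. A regular window has none. Any other window has $100W\mathcal E_w>1$, so it has at most $W/2+\sqrt{W\mathcal E_w}\le60W^2\mathcal E_w$ far samples. By (8), $\mathbb E_0N_{\rm far}\le60W^2R_0$.

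The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le4\delta^2\,\mathbb E_0N_{\rm far}\le240\cdot10^{-8}.$$
For small $c$, Markov's inequality gives $\mathbb P_0(N_{\rm far}>T/100)\le1/200$. By Pinsker's inequality, $\mathbb P_1(N_{\rm far}>T/100)\le1/100$.

The far points have total measure at least $T/12$. So under $\mathbb P_1$ we have $P^\star(T)\ge T/16+\delta T/48$. With $\mathcal E=\int_0^T(\sigma-1/4)^2$, identity (8) shows that the regret is at least
$$\frac{\delta T}{48}+\mathbb E_1[\mathcal E-\delta N_{\rm far}].$$
Since $N_{\rm far}\le T/4+\sqrt{T\mathcal E}$, we always have $\mathcal E-\delta N_{\rm far}\ge-\delta T/2$. The regret is therefore at least
$$\delta T\Big(\frac1{48}-\frac1{100}-\frac1{200}\Big)\ge\frac{\delta T}{200}.$$
The theorem follows because $W\le16D$. $\Box$

## E Proof of Theorem 5

By Lagrange duality,
$$\Psi_\beta(G)=\min_{\nu>\max_kG_k}\Big\{\nu+\sum_k\frac{\beta^2}{\nu-G_k}\Big\}.\tag{9}$$
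At the minimizing $\nu$, the maximizer in (2) is $p_k=\beta^2/(\nu-G_k)^2$. From (2) and (9) we have the following facts.

* $\Psi_\beta(G)\ge\nu\ge\max_kG_k$.
* $\Psi$ is nondecreasing in $G$ and in $\beta$, and $\Psi_\beta(0)=2\beta\sqrt K$.
* Raising $\beta$ by $\epsilon$ raises $\Psi$ by at most $2\sqrt K\epsilon$.

Let $\Psi_j=\tau_ja_j$. This is the potential at the start of block $j$, including for $j=1$, since $2\beta_1\sqrt K=2\tau_1$. In the notation of Lemma 12, $A_j=\Psi_{j+1}-\Psi_j$.

**Lemma 18.** *A sample of arm $k$ in block $j$, with reward $X$, raises the potential by at most*
$$\min\Big\{\frac2{r_j},\ \frac X{r_j}+\frac2{r_j^2\beta_j\sqrt{p_k}}\Big\}.$$
*Moreover, $0\le A_j\le6L_j$.*

**Proof.** A block has at most $r_jL_j+3/2\le5r_jL_j/2$ samples. If the first claim holds for them, they add at most $5L_j$ to the potential. The change of $\beta$ adds at most
$$2\sqrt K(\beta_{j+1}-\beta_j)\le8\sqrt KL_j/\sqrt{\tau_j}\le L_j.\tag{10}$$
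So the second claim follows from the first.

We prove the first claim by induction over the samples. Put $\Psi_0=\Psi_1$ and $\tau_0=\tau_1$. By the inductive hypothesis, the potential $\Psi$ just before the sample is at most $\Psi_{j-1}+11\sqrt{\tau_j}$. Also $\Psi_{j-1}\ge16\sqrt{\tau_{j-1}}\ge11\sqrt{\tau_j}$. Hence
$$\Psi\le2\Psi_{j-1}\le4\tau_jr_j .$$

Let $x=X/(r_jp_k)$ be the increment of $G_k$, and put $y=x/(\nu-G_k)$. Then
$$y\le\frac1{r_j\beta_j\sqrt{p_k}}=\frac{\nu-G_k}{r_j\beta_j^2}\le\frac{\Psi}{64r_j\tau_j}\le\frac1{16}.$$
So the old $\nu$ is still feasible in (9). Using it, the potential rises by at most
$$\frac{\beta_j^2}{\nu-G_k-x}-\frac{\beta_j^2}{\nu-G_k}=\frac{X/r_j}{1-y}\le\frac X{r_j}(1+2y).$$
Both bounds follow. $\Box$

Lemma 18 gives $a_j\le6$, $r_j\le3$ and $|g_j|\le6L_j$.

The sampling times of a block are fixed when it starts. By Lemma 10, the increase of $G_k$ in block $j$ therefore has conditional expectation
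$$\frac1{r_j}\,\mathbb E_j\sum_{t_i\in B_j}\mu_k(t_i)=\int_{B_j}\mu_k .$$
Since $\Psi\ge G_k$ for every $k$, we obtain $\mathbb E[Ta_{\ell+1}]\ge\bar\mu T-\tau_1$. So Lemma 12 applies.

Because $A_j\ge0$, the $j$-th summand in that lemma is at most
$$r_jA_j-r_j^2L_j+\frac1{L_j}+\frac{36L_j}{\sqrt{\tau_j}}.$$
At each sample, the expectation of $1/\sqrt{p_k}$ over the drawn arm is $\sum_k\sqrt{p_k}\le\sqrt K$. The conditional expected number of samples in block $j$ is $r_jL_j$. So Lemma 18 and (10) give
$$\mathbb E_j[r_jA_j]\le\mathbb E_j\sum_{t_i\in B_j}X_i+\frac{25\sqrt KL_j}{\sqrt{\tau_j}}.$$

There are no phase jumps. By (3) and (4),
$$P_{\mathcal A}(T)\ge\sum_j\mathbb E\Big[\sum_{t_i\in B_j}X_i-r_j^2L_j-\frac1{12L_j}\Big]-1 .$$
Combining these bounds with (5),
$$\mathcal R_{\mathcal A}(T)=O\big(K+\sqrt{KT}+\log T+T/D^2\big).$$
Since $T\ge64K$, this is $O(T/D^2+\sqrt{KT})$. $\Box$

## F Proof of Theorem 6

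We use the classical DMAB lower bound [2, Theorem 5.1 and its proof]. There is a constant $c_0>0$ such that the following holds for all $K\ge2$ and $N\ge1$. For every discrete-time algorithm, there are Bernoulli arms with constant means, the largest being some $\theta\ge1/2$, for which
$$\mathbb E\sum_{i\le N}(\theta-\mu_{k_i})\ge c_0\min\{N,\sqrt{KN}\}.$$

For $T<8$, Theorem 6 follows from Theorem 3. Otherwise let $N=\lfloor T/8\rfloor$, and let $N_T$ be the number of samples that $\mathcal A$ takes by time $T$. Form a discrete-time algorithm that copies the first $\min\{N,N_T\}$ arms of $\mathcal A$ and then plays arbitrarily. Take the instance given by the bound above. By (8),
$$\mathcal R_{\mathcal A}(T)=\mathbb E\int_0^T(\sigma-\theta/2)^2+\mathbb E\sum_{i\le N_T}(\theta-\mu_{k_i}).$$
If $N_T<N$, the integral is at least $(\theta T/2-N_T)^2/T\ge T/64\ge N/8$. Hence
$$c_0\min\{N,\sqrt{KN}\}\le\mathbb E\sum_{i\le N_T}(\theta-\mu_{k_i})+N\,\mathbb P(N_T<N)\le8\,\mathcal R_{\mathcal A}(T).\qquad\Box$$
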